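# Group Whitening Pursuit: Selecting Large Groups with Gaussian Coefficients without an Exact Recovery Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study group selection in linear regression from a single response vector. The design and the set of at most $k$ relevant groups are arbitrary. The relevant coefficients are independent centered Gaussians with an unknown variance for each group, and the noise is Gaussian with known variance $\sigma^2$. We give a randomized polynomial-time method, Group Whitening Pursuit, with two guarantees. Both involve a number $q$ which, for groups of size at most $d$ and a fixed failure probability, is $k^{O(1)}\sqrt d$ times a factor subpolynomial in the sample size, the number of groups and the signal-to-noise ratio. First, given a lower bound on the signal scale, the method selects exactly the relevant groups if each irrelevant group has $5q$ directions that leave their span by more than twice the noise-to-signal ratio. Second, with no condition on the correlations in the design, its in-sample squared error exceeds that of the Bayes oracle by at most $2q\sigma^2$. If $k=d^{o(1)}$ and the other parameters are polynomial in $d$, then $q=d^{1/2+o(1)}$. An irrelevant group can then lie inside the span of the relevant ones in all but a vanishing fraction of its dimensions and still be rejected.

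## 1 Introduction

In many regression problems the variables come in groups, such as the levels of a factor or the basis functions of one component of an additive model. One wants to find the groups that enter the model, called good, and to predict as well as if they were known. Exhaustive search over $k$ out of $J$ groups examines about $J^k$ models. The question is what must be assumed about the design to avoid it.

The standard efficient methods require that the other groups, called bad, be weakly correlated with the good ones. Lozano, Świrszcz and Abe [20] proved that Group Orthogonal Matching Pursuit (Group-OMP) is consistent under a group exact recovery condition: the regression of the bad groups on the good ones must have mixed operator norm $\mu<1$. A related condition appears in [9]. The Group Lasso [26] needs an irrepresentable condition for selection [1]. Its fast prediction rates, and those of its kernel versions, are proved under restricted eigenvalue conditions [16, 19]. For single variables and worst-case coefficients, there are complexity-theoretic obstacles to removing such assumptions [12, 18, 27].

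In one special case much less is needed. Suppose that at least $k$ noiseless responses share a design and a support, and that their coefficients are generic. The responses then span the same space as the good columns. The MUSIC algorithm finds the support provided only that no bad column lies in that space [6, 10]. For general groups this argument is unavailable, because one observes a single vector from a space of dimension up to $kd$.

The present paper shows that a guarantee of the same kind holds for general large groups with Gaussian coefficients. From the one response $y$, our method computes a matrix that approximately whitens the distribution of $y$ (Theorem 1). Its squared Frobenius error is at most
$$q=(k/\delta)^{50}\sqrt d\,\exp\big(O(L^{2/3}\ln^{1/3}L)\big),\qquad L=\ln(100\,nJBk/\delta).$$
Here $n$ is the sample size, $B$ bounds the signal-to-noise ratio, and $\delta$ is the failure probability. This has two consequences.

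- **Selection (Theorem 2).** Let the good coefficients have standard deviation at least $\gamma$, a known number. Selection is exact if each bad group, after the span of the good groups is projected out, has $5q$ singular values above $2\sigma/\gamma$. Like $\mu<1$, this condition involves one bad group at a time. It places no bound on $\mu$, and it can hold when every $k+1$ groups are linearly dependent.
- **Prediction (Theorem 3).** Without that condition, the in-sample squared error is at most $2q\sigma^2$ more than that of the posterior mean computed with the good groups and their variances known. For a few large groups the oracle's error is of order at least $d\sigma^2$, with $d$ the effective dimension defined in Section 2. The ratio of the two errors then tends to one.

We know of no earlier polynomial-time method with either guarantee. The constants are large and have not been optimized, so these are results on computational complexity and not a practical recipe.

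Earlier analyses with random group coefficients keep incoherence assumptions [2]. Our statistical model is that of variance components [22] and block sparse Bayesian learning [23, 28]. Recovery by covariance matching has been proved for random designs with many independent responses [11]. For single variables, Kelner et al. [15] treat ill-conditioned designs with graphical structure. Chandrasekaran, Meka and Stavropoulos [4] obtain prediction bounds for arbitrary designs when the support is uniformly random, using a preconditioner that sets aside a few columns.

Our method borrows several ideas: relaxed greedy approximation [13], random sampling with reweighting [5], recursive preconditioning of a covariance [14], and added noise to permit the reuse of data [7]. Following a posterior under adaptively shaped Gaussian observations is the mechanism of stochastic localization [8].

Section 2 describes the method. Section 3 states and proves the results. Section 4 gives examples, and Section 5 concludes.

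## 2 Group Whitening Pursuit

Let $X_j\in\mathbb R^{n\times d_j}$, $j=1,\dots,J$, be nonzero matrices, one for each group. They need not be orthonormalized. The model is
$$y=f+\nu,\qquad f=\sum_{j\in S}X_j\bar\beta_j,\qquad \bar\beta_j\sim N(0,\gamma_j^2I),\qquad \nu\sim N(0,\sigma^2I),\tag{1}$$
with all these Gaussian vectors independent. The set $S$ and the scales $\gamma_j$ are fixed and unknown. Since $\sigma$ is known, we divide $y$ by it and **take $\sigma=1$**. The covariance of $y$ is
$$C=I+\sum_{j\in S}\gamma_j^2X_jX_j^T.$$

Write $s_i(Y)$ for the $i$th largest singular value of $Y$, with $s_i(Y)=0$ beyond the rank. The effective dimension of $Y$ is $\mathrm{df}(Y)=\sum_i\min\{1,s_i(Y)^2\}$. The method is given $\delta\in(0,1)$ and bounds $k\ge1$, $B\ge1$, $1\le d\le n$ such that
$$|S|\le k,\qquad \gamma_j\|X_j\|_F\le B,\qquad \mathrm{df}(\gamma_jX_j)\le d\quad(j\in S).\tag{2}$$
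The last bound holds whenever the good groups have at most $d$ columns. The method uses the constants
$$L=\ln(100\,nJBk/\delta),\quad R=\lceil (L/\ln L)^{1/3}\rceil,\quad T=R^2,\quad A=e^{4L/T},\quad M=A^R,$$
$$\kappa=4\sqrt L,\qquad N=\lceil 6L\rceil+1,\qquad h=\lceil 1000\,(k/\delta)\,M(2\kappa)^T\rceil,$$
$$\tau=h^3,\qquad b_t=4^th^{21},\qquad m=h^{27}\lceil\sqrt d\,\rceil,\qquad q=h^{50}\lceil\sqrt d\,\rceil .$$
Since $\ln h=\ln(k/\delta)+O(L^{2/3}\ln^{1/3}L)$, this $q$ has the size stated in the introduction.

**Candidates.** To handle the unknown scales, list the matrices $gX_j/\|X_j\|_F$, where $g^2$ runs over the multiples of $\delta^2/(16k)$ in $[0,B^2]$. Keep those of effective dimension at most $d$ and call them $Z_1,\dots,Z_p$. The list contains a zero matrix, and $p\le e^{2L}$.

**States.** A state is a matrix $K\succeq I$ together with a subspace $W\subset\mathbb R^n$. The matrix is a working covariance, and $W$ consists of directions fitted by unpenalized least squares. Let $P$ be the orthogonal projection onto $(K^{-1/2}W)^\perp$. The whitening map of the state is $\Phi=PK^{-1/2}$, so
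$$\Phi K\Phi^T=P,\qquad \|\Phi x\|^2=\min_{w\in W}(x-w)^TK^{-1}(x-w)\le\|x\|^2 .$$

Given $\Phi$, we attach two projections to each candidate, breaking ties by a fixed rule.

- $\Pi_j^r$ projects onto the left singular vectors of $\Phi Z_j$ for its $r$ largest nonzero singular values, or all of them if there are fewer.
- $Q_j$ projects onto the right singular vectors of $\Phi Z_j$ with singular value above $16$. We call these directions *spikes*.

To *absorb* candidate $j$ with width $r$ is to add the range of $K^{1/2}\Pi_j^r$ to $W$. This replaces $\Phi$ by $(I-\Pi_j^r)\Phi$. For a distribution $\pi$ on the candidates, the routine $\mathrm{Absorb}(\pi,r)$ draws $i$ uniformly from $\{0,\dots,m-1\}$. It then absorbs $i$ independent draws from $\pi$ in turn, updating $\Phi$ after each.

---

- **Input:** $X_1,\dots,X_J$, the response $y$, and $k,B,d,\delta$. For selection, also a scale $\gamma>0$.
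- **Initialization:** $K=e^{3L}I$, $W=\{0\}$, and vote counts $v_1=\dots=v_p=0$.

**For** $t=1,\dots,T$: call the current state $(K_{t-1},W_{t-1})$ and its map $\Phi_{t-1}$. Form $2N$ copies $y_1,y_1',\dots,y_N,y_N'$, each equal to $y+\tau\sqrt{2N}\,K_{t-1}^{1/2}\xi$ with a fresh $\xi\sim N(0,I)$.

1. **Fit.** Compute the $Q_j$ from $\Phi_{t-1}$ and set $\hat K=I$. For $i=1,\dots,m$, put $\theta=2/(i+1)$ and replace $\hat K$ by
$$(1-\theta)\hat K+\theta\big(I+kZ_j(I-Q_j)Z_j^T\big),$$
choosing $j$ so that the new $\hat K$ minimizes $\|\Phi_{t-1}(\hat K-y_1y_1'^T)\Phi_{t-1}^T\|_F$. Call the result $\hat K_t$ and set $K=A^{-1}K_{t-1}+(1-A^{-1})\hat K_t$.
2. **Screen.** Let $\mathcal A=\{1,\dots,p\}$. For $i=2,\dots,N$, if $\mathcal A\neq\emptyset$: run $\mathrm{Absorb}(\text{uniform on }\mathcal A,\,b_t)$, and then, using the current $\Phi$, keep in $\mathcal A$ only those $j$ with $\langle\Pi_j^{b_t}\Phi y_i,\Phi y_i'\rangle>19b_t$.
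3. **Vote.** Let $\bar y$ be the mean of the $2N$ copies. With $\Pi^1_j$ computed from $\Phi_{t-1}$, add one to $v_j$ whenever $\|\Pi_j^1\Phi_{t-1}\bar y\|>2\kappa\tau$.
4. **Resample.** Run $\mathrm{Absorb}(\pi,1)$ with $\pi_j\propto M^{v_j}$.

**Output:** the final map $\Phi=\Phi_T$, the fit $\hat f=y-\Phi^T\Phi y$, and the groups
$$\hat S=\{j\le J:\ s_q(\gamma\Phi X_j)\le\sqrt2\}.$$

Figure 1: Method *Group-WP*

---

Step 1 is a greedy group pursuit on second moments. It lets the working covariance shrink by a factor of up to $A$ per round. Because $y$ is reused, the fit can miss a few directions of a good group, and these would grow into ever larger spikes. Step 2 limits their number, and Steps 3 and 4 limit their height.

We count real arithmetic operations, singular value decompositions and random draws. Their number is polynomial in $n$, $\sum_jd_j$, $B$, $k$ and $1/\delta$, with an absolute exponent.

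## 3 Consistency Results

### 3.1 Notation

For a matrix, $\|\cdot\|$ is the operator norm. Let $P_S^\perp$ project onto the orthogonal complement of the span of the good groups. The oracle fit is $f^o=\mathbb E[f\mid y]=y-C^{-1}y$, and its risk is $D=\mathbb E\|f^o-f\|^2=\mathrm{tr}(I-C^{-1})$.

For a whitening map $\Phi$ we write $\Psi=\Phi C^{1/2}$. We also put $b=h^{22}$ and $\ell=hm$. The definitions give
$$4\le T\le L,\quad N+1\le7L,\quad A^T=M^R=e^{4L},\quad h\ge10^6kMTL^2,\quad b_t\le b\le\ell/\tau^2 .$$

The formula for $\|\Phi x\|^2$ shows that, for two states,
$$K'\succeq K/a\ \text{ and }\ W'\supset W\quad\Longrightarrow\quad\Phi'=\Gamma\Phi\ \text{ for some }\Gamma\text{ with }\|\Gamma\|^2\le a.\tag{3}$$

We use three standard bounds for $g\sim N(0,I_r)$, a fixed matrix $Y$ (square in (5)), a fixed vector $w$, and $x>0$:
$$\mathbb P\big(\|Yg\|>\|Y\|_F+x\|Y\|\big)\le e^{-x^2/2},\tag{4}$$
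$$\mathbb P\big(|g^TYg-\mathrm{tr}\,Y|>2\|Y\|_F\sqrt x+2\|Y\|x\big)\le2e^{-x},\tag{5}$$
$$\mathbb P\big(\|g+w\|^2\le r/2\big)\le e^{-r/16}.\tag{6}$$
See [3, 17]. Bound (6) also uses the fact that a noncentral $\chi^2$ variable stochastically dominates a central one.

### 3.2 The Noisy Case

**Theorem 1.** *Assume (1) and (2). For every design and every $S$, with probability at least $1-\delta$ the output of Group-WP satisfies*

(C1) $\|\Phi C\Phi^T-I\|_F^2\le q$,

(C2) $\|\hat f-f^o\|^2\le q$.

We first derive the results on selection and prediction.

**Theorem 2.** *Assume (1) and (2), that $\gamma_j\ge\gamma$ for all $j\in S$, and that*
$$\gamma\,s_{5q}(P_S^\perp X_j)>2\qquad\text{for all }j\notin S.\tag{7}$$
*Then $\hat S=S$ with probability at least $1-\delta$.*

For an orthonormalized group, the singular values in (7) are the sines of its principal angles with the span of the good groups.

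*Proof of Theorem 2.* Assume (C1), which says $\sum_{i\le n}(s_i(\Psi)^2-1)^2\le q$. Then $s_q(\Psi)\le\sqrt2$, and at most $4q$ of these singular values are below $1/\sqrt2$. Write $\gamma\Phi X_j=\Psi Y_j$ with $Y_j=\gamma C^{-1/2}X_j$.

If $j\in S$, then $\|Y_j\|\le1$, so $s_q(\Psi Y_j)\le\sqrt2$. If $j\notin S$, interlacing and $C^{-1}\succeq P_S^\perp$ give
$$s_q(\Psi Y_j)\ge s_{5q}(Y_j)/\sqrt2\ge\gamma\, s_{5q}(P_S^\perp X_j)/\sqrt2>\sqrt2 .\qquad\square$$

**Theorem 3.** *Assume (1) and (2). For every design and every $S$, with probability at least $1-2\delta$,*
$$\|\hat f-f\|^2\le\|f^o-f\|^2+2q.$$

*Proof of Theorem 3.* The vector $f^o-f$ is centered Gaussian with covariance $I-C^{-1}\preceq I$. It is independent of $y$ and of the method's random draws. So, with probability at least $1-\delta$,
$$\langle\hat f-f^o,f^o-f\rangle\le\|\hat f-f^o\|\sqrt{2\ln(1/\delta)}.$$
Expand $\|\hat f-f\|^2$, and use (C2) and $q\ge8\ln(1/\delta)$. $\square$

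*Proof of Theorem 1.* We first treat the case in which every $\gamma_jX_j$, $j\in S$, is a candidate, and remove this assumption at the end. We may then regard $S$ as a set of candidates and write
$$y=\sum_{j\in S}Z_j\beta_j+\nu,\qquad\beta_j\sim N(0,I).$$
Given $\Phi$, define the response without its spikes, and the corresponding covariance:
$$y^0=y-\sum_{j\in S}Z_jQ_j\beta_j,\qquad C^0=I+\sum_{j\in S}Z_j(I-Q_j)Z_j^T.$$
For every candidate, the matrix $H_j=\Phi Z_j(I-Q_j)Z_j^T\Phi^T$ satisfies
$$\|H_j\|\le256,\qquad\|H_j\|_F\le256\sqrt d,\tag{8}$$
because $\|\Phi\|\le1$ and $\mathrm{df}(Z_j)\le d$. In particular $\|\Phi C^0\Phi^T\|\le h$.

Six lemmas isolate the events we need. An induction on these events then completes the proof.

Each execution of Step 1 and each call of Absorb uses a *word* of at most $m$ candidates, the empty word if the call is skipped. A *history* is any possible list of these words up to some point of the method. It determines the states before and after its last word, without reference to $y$. There are at most $T(N+1)$ words in a history, so the number of histories is at most
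$$\big(2(p+1)^m\big)^{T(N+1)}\le e^{21TL^2m}\le e^{\ell/4}.$$

**Lemma 1.** *With probability at least $1-e^{-L}$, the following hold for every history. In (a) and (b), $\Phi$ is the map before the last word.*

*(a) If the last word belongs to Step 1 and produces $\hat K$, then $\Delta=\Phi(\hat K-C^0)\Phi^T$ satisfies*
$$\big|\langle\Phi y_1,\Delta\Phi y_1'\rangle-\mathrm{tr}(\Delta\Psi\Psi^T)\big|\le2\big(\|\Psi\|^2+2N\tau^2\big)\big(\|\Delta\|_F\sqrt\ell+\|\Delta\|\ell\big).$$

*(b) If the last word belongs to Absorb, let $\Pi$ be the sum of the mutually orthogonal projections that it removes. Then*
$$\|\Pi\Phi y\|\le\|\Pi\Psi\|_F+\|\Psi\|\sqrt\ell,\qquad\|\Pi\Phi y^0\|\le\sqrt h\,\big(\sqrt{\mathrm{rank}\,\Pi}+\sqrt\ell\big).$$

*(c) The map after the last word satisfies*
$$\|(\Phi^T\Phi-C^{-1})y\|\le\|\Psi\Psi^T-I\|_F+\|\Psi\Psi^T-I\|\sqrt\ell .$$

*Proof of Lemma 1.* Fix a history and write $y=C^{1/2}g$. In (a), the copies are formed with this history's $K_{t-1}$. Each of $\Phi y_1,\Phi y_1'$ is then the image of the standard Gaussian vector $(g,\xi_1,\xi_1')$ under a fixed map of squared norm at most $\|\Psi\|^2+2N\tau^2$. Apply (5) with $x=\ell$.

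For (b) and (c), apply (4) with $x=\sqrt\ell$. In (c) use $(\Phi^T\Phi-C^{-1})C^{1/2}=C^{-1/2}(\Psi^T\Psi-I)$ and $C\succeq I$. A union bound gives failure probability at most $5e^{-\ell/4}$. $\square$

The next lemma shows that the added noise does not spoil the tests.

**Lemma 2.** *With probability at least $1-2e^{-L}$:*

*(a) A vote for $j$ in round $t$ implies $\|\Pi_j^1\Phi_{t-1}y\|>\kappa\tau$, and there are no votes in round 1.*

*(b) Every test in Step 2 drops $j$ if $\|\Pi_j^{b_t}\Phi y\|^2\le12b_t$, and keeps $j$ if $\|\Pi_j^{b_t}\Phi y\|^2>40b_t$.*

*Proof of Lemma 2.* The noise in a vote is a scalar $N(0,\tau^2)$ variable, which we require to be at most $\kappa\tau$ in absolute value. Also $\mathbb E\|\Phi_0y\|^2\le e^{-3L}(n+kB^2)\le e^{-L}$, so $\|\Phi_0y\|\le1$ except with probability $e^{-L}$. These give (a).

In (b), put $x=\Pi_j^{b_t}\Phi y$. The statistic is $\langle x+z,x+z'\rangle$. Given $y$ and the past, $z$ and $z'$ are independent centered Gaussian vectors. By (3), their covariances are at most $\varsigma^2\Pi_j^{b_t}$, where $\varsigma^2=2NA\tau^2\le h^7$. We require
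$$|\langle x,z\rangle|,\ |\langle x,z'\rangle|\le\kappa\varsigma\|x\|,\qquad|\langle z,z'\rangle|\le\kappa\varsigma\|z\|,\qquad\|z\|\le\varsigma(\sqrt{b_t}+\kappa).$$
The statistic then differs from $\|x\|^2$ by at most
$$\tfrac12\|x\|^2+3\kappa^2\varsigma^2+\kappa\varsigma^2\sqrt{b_t}\le\tfrac12\|x\|^2+b_t,$$
which gives (b). There are at most $5TNp$ Gaussian requirements, and each fails with probability at most $2e^{-8L}$. $\square$

We say that a call of Absorb is *calm* if no word of length $m$ would lower $\|\Phi y\|^2$ by more than $mE$. Here $E=6b_t$ in Step 2 and $E=h^5$ in Step 4. Calmness is determined by $y$ and the state before the call.

**Lemma 3.** *On the event of Lemma 2, and outside a further event of probability at most $2e^{-L}$:*

*(a) If all calls in Step 2 of a round are calm, then $\mathcal A$ is empty at the end of that step.*

*(b) If the calls in Step 4 of rounds $1,\dots,t-1$ are calm, then every candidate has at most $R$ votes after round $t$.*

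*Proof of Lemma 3.* Condition on $y$ and on the run up to a calm call, and imagine that the call continues for $m$ draws. Each draw lowers $\|\Phi y\|^2$ by $\sum_j\pi_j\|\Pi_j^r\Phi y\|^2$ in conditional expectation. These decreases total at most $mE$. The actual call stops after a uniform number of draws, so at its end
$$\mathbb E\sum_j\pi_j\|\Pi_j^r\Phi y\|^2\le E.\tag{9}$$

(a) After call $i$, let $\varphi_i$ be the fraction of $\mathcal A$ with $\|\Pi_j^{b_t}\Phi y\|^2>12b_t$. Set $\varphi_i=0$ if the call is skipped or is not calm. By (9), its conditional mean is at most $1/2$. Hence $\mathbb E[p\prod_i\varphi_i]\le p2^{-(N-1)}\le e^{-2L}$. Except with probability $e^{-L}$, we therefore have $p\prod_i\varphi_i<1$ in every round. By Lemma 2(b), this product bounds the final size of $\mathcal A$ when all calls are calm.

(b) After Step 4 of round $s$, let $\varphi'_s$ be the $\pi$-mass of $\{j:\|\Pi_j^1\Phi_sy\|>\kappa\tau\}$, or zero if the call is not calm. By (9), its conditional mean is at most $h^5/(\kappa\tau)^2\le1/M$. Thus $\prod_s(1+M\varphi'_s)$ has mean at most $2^T$, and it is at most $2^Te^L$ except with probability $e^{-L}$. Under the hypothesis, Lemma 2(a) gives, after round $t$,
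$$\sum_jM^{v_j}\le p\prod_{s<t}(1+M\varphi_s')\le e^{4L}=M^R.\qquad\square$$

The remaining lemmas concern one good candidate $j\in S$. Reveal $\nu$, the vectors $\beta_i$ for $i\ne j$, and the independent random seeds used by Absorb. Then reveal the observations $\Phi_{t-1}y_i,\Phi_{t-1}y_i'$ in order. By (3), the loop uses $y$ only through these observations, so its state is always a function of what has been revealed. Let $\mathcal F_t$ be the information at the end of round $t$.

An observation in round $t$ is $\Phi_{t-1}Z_j\beta_j$, plus a known vector, plus fresh isotropic Gaussian noise on the range of $\Phi_{t-1}$. By Bayes' rule, the conditional law of $\beta_j$ stays Gaussian. Each observation adds $G_t/(2N)$ to its precision, where
$$G_t=\tau^{-2}Z_j^T\Phi_{t-1}^T\Phi_{t-1}Z_j .$$
In particular, with $\mu_0=0$,
$$\beta_j\mid\mathcal F_t\sim N(\mu_t,\Lambda_t^{-1}),\qquad\Lambda_t=I+\sum_{s\le t}G_s.\tag{10}$$

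The first consequence is that a good candidate cannot develop a tall spike without collecting votes.

**Lemma 4.** *With probability at least $1-\delta/100$, the following holds for all $j\in S$ and all $t$. If $j$ has at most $R$ votes after round $t-1$, then $\|\Phi Z_j\|\le\tau h$ for every map $\Phi$ occurring in round $t$, including $\Phi_{t-1}$ and $\Phi_t$.*

*Proof of Lemma 4.* Put $a_t=1+\sum_{s\le t}\|G_s\|$, so that $\Lambda_t\preceq a_tI$. By (3) and $\|G_1\|\le1$, we have $\|G_t\|\le Aa_{t-1}$. Note that $a_t$ is $\mathcal F_{t-1}$-measurable. Define
$$V_t=\big(a_t/A^{v_j(t)}\big)^{1/2},$$
where $v_j(t)$ is the vote count after round $t$. A vote gives $V_t\le\sqrt2\,V_{t-1}$.

Suppose $G_t\neq0$, and let $u$ be the top left singular vector of $\Phi_{t-1}Z_j$. Given $\mathcal F_{t-1}$, the variable $\langle u,\Phi_{t-1}\bar y\rangle/\tau$ is Gaussian with variance at least
$$1+\|G_t\|/a_{t-1}=a_t/a_{t-1}.$$
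Whatever its mean, the probability of no vote is at most $(4\kappa/\sqrt{2\pi})\sqrt{a_{t-1}/a_t}$. In that event $V_t=V_{t-1}\sqrt{a_t/a_{t-1}}$. Therefore
$$\mathbb E[V_t\mid\mathcal F_{t-1}]\le(1.6\kappa+\sqrt2)V_{t-1}\le2\kappa V_{t-1}.$$
This is trivial when $G_t=0$.

Thus $V_t/(2\kappa)^t$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it stays below $100k/\delta$ except with probability $\delta/(100k)$. On that event, the hypothesis and (3) give
$$\|\Phi Z_j\|\le\tau\sqrt{A\|G_t\|}\le\tau A\sqrt{a_{t-1}}\le\tau A^{1+R/2}(2\kappa)^T\,\frac{100k}{\delta}\le\tau h .$$
Take a union bound over $j\in S$. $\square$

Say that $j$ is *thin at time $s$* if $s_{b_s}(\Phi_sZ_j)\le16$. In that case $G_{s+1}$ has fewer than $b_s$ eigenvalues above $256/\tau^2$. Most of $\beta_j$ then remains hidden from the method, as the next two lemmas show.

**Lemma 5.** *With probability at least $1-e^{-L}$, the following holds for all $j\in S$ and all $t$. If $j$ is thin at times $0,\dots,t-1$, then at every test in Step 2 of round $t$,*
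$$s_{b_t}(\Phi Z_j)>16\quad\Longrightarrow\quad\|\Pi_j^{b_t}\Phi y\|^2>40b_t .$$

*Proof of Lemma 5.* Condition on what has been revealed before the pair of copies used in this test. This determines $\Phi$ and both hypotheses. The precision of $\beta_j$ is at most $\Lambda_t$. By thinness and $256T\le\tau^2$, the matrix $\Lambda_t$ has at most $\sum_{s<t}b_s\le b_t/3$ eigenvalues above 2. So the conditional covariance of $\beta_j$ is at least $\frac12(I-\Pi_0)$, for a projection $\Pi_0$ of rank at most $b_t/3$.

The matrix $\Pi_j^{b_t}\Phi Z_j$ has $b_t$ singular values above 16. By interlacing, the conditional covariance of $\Pi_j^{b_t}\Phi y$ has $r\ge2b_t/3$ eigenvalues that are at least 128. By (6), its squared norm exceeds $64r>40b_t$ except with probability $e^{-b_t/24}$. There are at most $kTN$ such events. $\square$

**Lemma 6.** *With probability at least $1-e^{-L}$, the following holds for all $j\in S$ and all $t$. If $j$ is thin at times $0,\dots,t-1$, and the projection $Q_j$ at the start of Step 4 of round $t$ has rank at most $b$, then*
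$$\|Q_j\beta_j\|\le36\,T\sqrt\ell/\tau .$$

A direct union bound over histories would give only order $\sqrt\ell$. The extra factor $1/\tau$ is what allows the same $m$ to serve in every round.

*Proof of Lemma 6.* Write
$$\beta_j=(\beta_j-\mu_t)+\sum_{s\le t}(\mu_s-\mu_{s-1}).$$
Since $Q_j$ is $\mathcal F_t$-measurable, (4) and (10) give $\|Q_j(\beta_j-\mu_t)\|\le\sqrt b+\kappa\le2\sqrt b$, except with probability $e^{-8L}$.

Given $\mathcal F_{s-1}$, the increment $\mu_s-\mu_{s-1}$ is centered Gaussian with covariance $\Lambda_{s-1}^{-1}-\Lambda_s^{-1}$. This matrix is at most $I$, and also at most $\Lambda_{s-1}^{-1}G_s\Lambda_{s-1}^{-1}$. If $j$ is thin at time $s-1$, it therefore has at most $b$ eigenvalues above $256/\tau^2$.

Split the increment at that eigenvalue level into an upper part $\zeta_s$ and a lower part $\zeta_s'$. By (4), $\|\zeta_s\|\le2\sqrt b$ except with probability $e^{-8L}$. Apply (4) also to each projection $Q_j$ of rank at most $b$ that arises from some history. Except with probability $e^{-\ell/4}$, all of them satisfy
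$$\|Q_j\zeta'_s\|\le(16/\tau)(\sqrt b+\sqrt\ell)\le32\sqrt\ell/\tau .$$
Add these bounds and use $\sqrt b\le\sqrt\ell/\tau$. The total failure probability is at most $3kTe^{-8L}$. $\square$

We now work on the events of Lemmas 1–6, which hold together with probability at least $1-\delta/10$. We prove by induction that, for every round $t$:

- **(i)** $\|\Phi_{t-1}(\hat K_t-C)\Phi_{t-1}^T\|_F\le8h^9\sqrt\ell$;
- **(ii)** every $j\in S$ is thin at time $t$;
- **(iii)** the call in Step 4 is calm.

Every candidate is thin at time 0, since $\|\Phi_0Z_j\|\le1$. Assume the three claims for all earlier rounds. Lemmas 3(b) and 4 show that, throughout round $t$,
$$\|\Phi Z_j\|\le\tau h\quad(j\in S),\qquad\|\Psi\|^2+2N\tau^2\le1+k\tau^2h^2+2N\tau^2\le h^9.\tag{11}$$

**Claim (i).** Let $\Phi=\Phi_{t-1}$ and $Y=\Phi y_1y_1'^T\Phi^T$. After $i$ greedy steps, put
$$e_i=\|\Phi\hat K\Phi^T-Y\|_F^2-\|\Phi C^0\Phi^T-Y\|_F^2.$$
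Compare the greedy choice with a random one that takes each $j\in S$ with probability $1/k$, and a zero candidate otherwise. The random matrix $I+kZ_j(I-Q_j)Z_j^T$ has mean $C^0$. By (8), its variance after whitening is at most $h^2d$ in squared Frobenius norm. Convexity gives
$$e_i\le(1-\theta)e_{i-1}+\theta^2h^2d,$$
and induction on $i$ gives $e_m\le4h^2d/(m+1)\le4h^2\ell$.

Put $\Delta=\Phi(\hat K_t-C^0)\Phi^T$ and $O=\Phi(C-C^0)\Phi^T$. By (8), $\|\Delta\|\le h$. By thinness at time $t-1$ and (11),
$$\|O\|_F\le k\sqrt b\,\tau^2h^2\le h^9\sqrt\ell .$$
Expanding $e_m$ and applying Lemma 1(a), we obtain
$$\|\Delta\|_F^2\le2\langle Y-\Psi\Psi^T,\Delta\rangle+2\langle O,\Delta\rangle+4h^2\ell\le6h^9\sqrt\ell\,\|\Delta\|_F+4h^{10}\ell+4h^2\ell .$$
Hence $\|\Delta\|_F\le7h^9\sqrt\ell$. The matrix in (i) is $\Delta-O$, so (i) follows.

**Claim (ii).** Unrolling the update in Step 1 gives
$$K_t-C=A^{-t}(K_0-C)+(1-A^{-1})\sum_{s\le t}A^{s-t}(\hat K_s-C).$$
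Let $\Phi$ be any map of round $t$ after Step 1. Since $K_t\succeq A^{s-t-1}K_{s-1}$, (3) gives $\Phi=\Gamma_s\Phi_{s-1}$ with $\|\Gamma_s\|^2\le A^{t-s+1}$. So (i), for rounds $1,\dots,t$, implies
$$\Psi\Psi^T=P-A^{-t}\Phi(K_0-C)\Phi^T+F,\qquad\|F\|_F\le8TAh^9\sqrt\ell\le h^{10}\sqrt\ell .\tag{12}$$

Note that $K_0\succeq C$ and $h^{20}\ell=h^{21}m\le mb_t$. A word in Step 2 removes a projection $\Pi$ of rank at most $mb_t$. By (12),
$$\|\Pi\Psi\|_F^2\le mb_t+\sqrt{mb_t}\,\|F\|_F\le2mb_t .$$
Lemma 1(b) and (11) then give $\|\Pi\Phi y\|^2\le(\sqrt2+1)^2mb_t\le6mb_t$. Thus every call in Step 2 is calm, and $\mathcal A$ ends empty by Lemma 3(a).

Each $j\in S$ was therefore dropped at some test. By Lemmas 2(b) and 5, it had $s_{b_t}(\Phi Z_j)\le16$ at that moment. Later absorptions cannot increase singular values. This proves (ii), and shows that $\mathrm{rank}\,Q_j\le b$ at the start of Step 4.

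**Claim (iii).** Let $\Phi$ be the map at the start of Step 4. A word there removes a projection $\Pi$ of rank at most $m$. By Lemma 1(b), Lemma 6 and (11),
$$\|\Pi\Phi y\|\le\|\Pi\Phi y^0\|+\sum_{j\in S}\|\Phi Z_j\|\,\|Q_j\beta_j\|\le2\sqrt{h\ell}+36kTh\sqrt\ell\le h^2\sqrt\ell .$$
The square of the right side is $h^5m$, so the call is calm. The induction is complete.

Now take $\Phi=\Phi_T$. We have
$$A^{-T}\|\Phi(K_0-C)\Phi^T\|_F\le\sqrt n\,e^{-L}\le1,\qquad\|I-P\|_F^2=\dim W\le TNmb\le q/10^5 .$$
Since $h^{10}\sqrt\ell=\sqrt q/h$, (12) gives the first of the bounds
$$\|\Phi C\Phi^T-I\|_F\le\sqrt q/100,\qquad\|(\Phi^T\Phi-C^{-1})y\|\le\sqrt q/50.\tag{13}$$
The second follows from the first by Lemma 1(c) and (11).

It remains to allow arbitrary scales. Round each $\gamma_j^2\|X_j\|_F^2$ down to the grid. The rounded groups are candidates, and their covariance $\tilde C$ satisfies $I\preceq\tilde C\preceq C$ and $\mathrm{tr}(C-\tilde C)\le\delta^2/16$.

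The law $N(0,C)$ is that of $N(0,\tilde C)$ shifted by an independent $z\sim N(0,C-\tilde C)$. Their total variation distance is thus at most $\mathbb E\|z\|/2\le\delta/8$. Consequently (13), with $\tilde C$ in place of $C$, holds under the true law with probability at least $1-\delta/4$. Finally,
$$\|\Phi(C-\tilde C)\Phi^T\|_F\le1,\qquad\mathbb E\|(\tilde C^{-1}-C^{-1})y\|^2=\|\tilde C^{-1}(C-\tilde C)C^{-1/2}\|_F^2\le\delta^4/256 .$$
Returning to $C$ adds at most 1 to each bound in (13), except with probability $\delta/256$. This proves (C1) and (C2). $\square$

### 3.3 The Noiseless Case

Without noise, the separation between a bad group and the good span affects only the subpolynomial factor in $q$ and, polynomially, the running time.

**Corollary 1.** *Let $y=f$, with $f$ as in (1), $1\le|S|\le k$ and $d_j\le d\le n$ for $j\in S$. Suppose we know positive numbers $\gamma,\omega,B_0$ such that*

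- *$\gamma_j\ge\gamma$ and $\gamma_j\|X_j\|_F\le B_0$ for $j\in S$;*
- *$s_{5q}(P_S^\perp X_j)\ge\omega$ for $j\notin S$, where $q$ is computed with $B=\max\{1,3B_0/(\gamma\omega)\}$.*

*Then $S$ can be found with probability at least $1-\delta$, in time polynomial in $n$, $\sum_jd_j$, $B$, $k$ and $1/\delta$.*

*Proof.* Add Gaussian noise of standard deviation $\sigma=\gamma\omega/3$ to $y$, divide by $\sigma$, and apply Theorem 2. $\square$

## 4 Examples

**Example 1: Group-OMP selects a bad group.** Take $n=3d$ and the orthonormalized groups
$$X_1=\big(\tfrac{\sqrt3}2I,\ \tfrac12I,\ 0\big)^T,\qquad X_2=\big(\tfrac{\sqrt3}2I,\ -\tfrac12I,\ 0\big)^T,\qquad X_3=\big(\tfrac{\sqrt{15}}4I,\ 0,\ \tfrac14I\big)^T.$$
Let $S=\{1,2\}$ and $\gamma_1=\gamma_2=\gamma=9$. As $d\to\infty$, the score $\|X_j^Ty\|^2/d$ tends in probability to $1+\frac{40}{32}\gamma^2$ for $j=1,2$, and to $1+\frac{45}{32}\gamma^2$ for $j=3$. So Group-OMP selects the bad group first, even though the coefficients are Gaussian.

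All $d$ singular values of $P_S^\perp X_3$ equal $1/4$, so Theorem 2 applies for large $d$. It still applies after adding polynomially many bad groups that each satisfy (7), whatever the dependencies among them.

**Example 2: Few observations.** Let $n,J,B$ be polynomial in the common group size $d$, and let $k/\delta\le d^{1/101}$. Then $q=o(d)$. Take $kd+5q\le n<(k+1)d$, and let the good groups span the first $kd$ coordinates. Condition (7) concerns only the last $n-kd$ rows of each bad group, and its other rows are unrestricted. Exact selection is thus possible with $n=kd+o(d)$. Here any $k+1$ groups are linearly dependent, so every lower sparse eigenvalue of higher order than $k$ groups is zero.

**Example 3: Additive models.** Let each of $k$ active components be an independent centered Gaussian process with a bounded kernel, known up to a bounded scale. Take $X_jX_j^T$ to be the kernel matrix of the $j$th covariate, so that $B=O(\sqrt n)$. Suppose that $J=n^{O(1)}$ and $k=n^{o(1)}$. Suppose also that $d_*=\max_{j\in S}\mathrm{df}(\gamma_jX_j)$ is at least $n^a$ for a fixed $a>0$.

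Run the method with $\delta=1/\ln n$ and any admissible $d$ between $d_*$ and $d_*^{3/2}$. Then $D\ge d_*/2$ and $q=o(D)$. The oracle's loss has mean $D$ and variance at most $2D$. Theorem 3 therefore gives $\|\hat f-f\|^2\le(1+o(1))D$ with probability tending to one, for any dependence among the covariates.

**Example 4: One separating direction is not enough.** The index $5q$ in (7) cannot be replaced by 1, even with unlimited computation. Take $d=1$, $k=\lceil\ln J\rceil$, $n=k+1$ and $\gamma_j=\gamma=J^3$. Draw the columns independently from $N(0,I_n)$, and draw $S$ uniformly among the sets of size $k$. With probability at least $1-1/J$, every bad column is at distance at least $J^{-2}$ from the good span, so $\gamma s_1(P_S^\perp X_j)\ge J$.

The Gram determinant of the good columns is a product of $\chi^2$ variables with at least two degrees of freedom, so its logarithm has positive mean. The Gaussian entropy bound then gives
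$$I(S;y\mid X)\le\tfrac{k+1}2\ln(1+k\gamma^2)-k\ln\gamma=O(\ln J\,\ln\ln J).$$
Since $\ln\binom Jk\sim\ln^2J$, Fano's inequality shows that every selection method fails with probability tending to one.

## 5 Concluding Remarks

For a few large groups with Gaussian coefficients, efficient selection does not require the bad groups to be weakly correlated with the good ones. It is enough that each leaves the good span, above the noise level, in $d^{1/2+o(1)}$ directions. Prediction with the oracle's leading constant does not require even that.

Several questions remain open. The exponent of $k$ in $q$ is far larger than the problem should require. We do not know whether polynomial-time methods need the factor $\sqrt d$, or whether the subpolynomial factor can be made polylogarithmic. The proof also uses centered Gaussian coefficients whose covariance within each group is known up to scale, and it would be useful to relax this assumption.
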